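\documentclass[conference,a4paper]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Lopt}{L_{\rm opt}}

\begin{document}

\title{Coded Distributed Computing over Many Collaborating Networks: An Asymptotically Additive Law for Product Placements}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Woolsey, Chen and Ji join homogeneous computing networks by a product file placement and assign the reduce functions unequally. Their communication load is $\frac{r}{r-1}\cdot\frac{1}{\Theta}$, where $r$ is the computation load, $\Theta=\sum_k\frac{\mu_k}{1-\mu_k}$ and $\mu_k$ is the fraction of the files stored at node $k$. We determine how far this design extends to networks with arbitrary preset uncoded placements. To each network we attach a number $C$, the sum capacity of a broadcast problem on that network alone. For the product of many networks from a fixed finite list, the reciprocal of the best load, over all function assignments and all linear or nonlinear Shuffle phases, is the sum of these numbers up to a bounded error. The number $C$ is at most the network's own $\Theta$, with equality if and only if its placement has the negative dependence property known as weak negative regression. If many copies of a fixed list are joined and one listed network lacks this property, the load stays a constant factor above $1/\Theta$, even when the product is replaced by any other alignment of the files. For products of a six-node resolvable design we find the exact asymptotic load, which exceeds the general lower bounds used so far by a constant factor.
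\end{abstract}

\section{Introduction}

In coded distributed computing (CDC) \cite{li}, each input file of a MapReduce job is mapped at several nodes. The nodes then use the repeated intermediate values as side information, so that one transmission in the Shuffle phase serves several of them. A design consists of a file placement, an assignment of the reduce functions and a Shuffle phase.

Woolsey, Chen and Ji \cite{wcj} build a heterogeneous system from smaller networks. Each building block is a set of $m$ nodes that splits the library into $m$ equal parts, and the $r$ blocks split it independently of one another. A node that stores a fraction $\mu_k$ of the files receives a share of the functions proportional to $\mu_k/(1-\mu_k)$. The load of \cite[Theorem~2]{wcj} can be written as
\begin{equation}\label{eq:source}
L_{\rm c}=\frac{r}{r-1}\cdot\frac{1}{\Theta},\qquad \Theta=\sum_k\frac{\mu_k}{1-\mu_k}.
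\end{equation}
Apart from the factor $r/(r-1)$, each block adds its own term to the reciprocal of the load. A bound based on permutations of the nodes \cite[Theorem~3]{wcj} shows that $L_{\rm c}$ is within a factor $4$ of optimal for this placement and assignment. See also \cite{wcj2,flcd}.

A network that joins such a collaboration may already have a placement of its own, with replication and with little symmetry. This raises two questions. Does every network add a fixed term to the reciprocal of the optimal load? For which networks is this term the one in \eqref{eq:source}?

Earlier work does not answer them. Xu and Tao \cite{xutao} allow general storage sizes, but they design the placement. Wang and Wu \cite{wangwu} treat preset placements. Their schemes are proved optimal when they meet the counting bound of \cite{li}, in its general form \cite{yu,umbrella}. The closest work is by Wang, Cheng, Wan and Caire \cite{cartesian}. They construct coded caching schemes on Cartesian powers of a base placement, provided that the base has an XOR delivery scheme with certain properties. We know of no converse that matches a product construction for a general base.

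\textit{Contributions}: We answer both questions for a large number of networks of bounded size. We define the \emph{slot capacity} $C$ of a single network. For any product of networks, we prove that the reciprocal of the load, optimized over function assignments and Shuffle phases, is the sum of the slot capacities up to an explicit error (Theorem~\ref{thm:law}). The error is bounded when the networks come from a fixed finite list. Next, we show that $C$ equals the network's term in \eqref{eq:source} exactly when its placement has weak negative regression (Theorems~\ref{thm:wnr} and~\ref{thm:defect}). For many copies of a fixed list, this condition remains necessary when the files of different networks may be aligned arbitrarily (Theorem~\ref{thm:all}). The slot capacity is defined by an optimization over codes. Without weak negative regression we have no general formula for it, and we evaluate it only in examples.

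The main step of the converse turns an arbitrary Shuffle phase for the whole system into a code for one network in which each node reads only a prescribed part of the codeword. It uses random lists, as in Marton coding \cite{marton}, and translates of an independent set of a confusion graph, as in \cite{alon}. Arbabjolfaei and Kim \cite{ak} used a covering argument in a similar role for lexicographic products of index coding problems, which have a different structure.

\paragraph*{Notation Convention}
We write $[n]=\{1,\ldots,n\}$ and $x_+=\max\{x,0\}$. For a nonnegative vector $w$, $|w|$ is the sum of its entries. Logarithms are to base $2$.

\section{Network Model and Problem Formulation}

We use the model of \cite{wcj}, with $N$ files, $Q$ reduce functions and intermediate values of $T$ bits. Every function is reduced at one node, which must recover all $N$ intermediate values of that function.

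A \emph{network} $\cA$ consists of a finite node set $\cK$ and a rational probability distribution $(a_S)$ on the nonempty subsets of $\cK$. Here $a_S$ is the fraction of the files whose \emph{holder set}, the set of nodes that store the file, is $S$. Let $\cS$ be the support of the distribution, and put $a(\cB)=\sum_{S\in\cB}a_S$ for $\cB\subseteq\cS$. Node $k$ stores the fraction $\mu_k=\sum_{S\ni k}a_S$. We assume $0<\mu_k<1$ and define
\begin{equation}
\theta_k=\frac{\mu_k}{1-\mu_k},\quad \Theta(\cA)=\sum_{k\in\cK}\theta_k,\quad \nu(\cA)=\min_{k\in\cK}\mu_k .
\end{equation}

A \emph{demand vector} $w$ has a nonnegative rational entry for each node. It is a \emph{function assignment} if $|w|=1$, and then $w_k$ is the fraction of the functions reduced at node $k$. At \emph{scale} $n$, node $k$ requests a \emph{block} $V_{k,S}$ of $nw_ka_S$ bits for each $S\in\cS$ with $k\notin S$. This block is known to the nodes of $S$. For a function assignment, $n=QNT$. In general a scale is any positive rational number that makes all block lengths integers. The blocks may take arbitrary values. Intermediate values that nobody requests are fixed to zero.

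In the Shuffle phase the nodes broadcast functions of what they know, after which every node must recover its requested blocks. The \emph{communication load} is the number of broadcast bits divided by $n$. Let $L^*(\cA,w)$ be its infimum over all scales and Shuffle phases, and let
\begin{equation}
\Lopt(\cA)=\inf_{|w|=1}L^*(\cA,w).
\end{equation}

Consider networks $\cA_1,\ldots,\cA_P$ on disjoint node sets $\cK_1,\ldots,\cK_P$. A \emph{combination} of them is a network on the union whose marginal on each $\cK_p$ is $\cA_p$. Thus each network keeps its placement up to a relabeling of the files. The \emph{product} $\cA_1\times\cdots\times\cA_P$ is the combination with independent marginals. Its holder sets are the tuples $\mathbf S=(S_1,\ldots,S_P)$, with $a_{\mathbf S}=\prod_pa^p_{S_p}$. We write $w^p$ for the restriction of $w$ to $\cK_p$.

Our results are stated in terms of the following problem on a single network.

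\begin{definition}
A \emph{slot code} of cost $\lambda$ for $(\cA,w)$ at scale $n$ has one \emph{slot} $X_S$ for each $S\in\cS$. The slot is an arbitrary function of all the blocks, with a fixed length of at most $n\lambda a_S$ bits. Node $k$ must recover its requested blocks from the blocks it knows and from
\begin{equation}
Y_k=(X_S:S\ni k).
\end{equation}
Let $\omega(\cA,w)$ be the infimum of the cost over all scales and slot codes. The \emph{slot capacity} of $\cA$ is
\begin{equation}
C(\cA)=\sup_{w\neq0}\frac{|w|}{\omega(\cA,w)}.
\end{equation}
\end{definition}

In other words, a transmitter holds all the blocks, and the set of nodes that hears each channel use is distributed like the holder set of a file.

A code can be repeated to serve any multiple of its scale. Rescaling shows that $L^*$ and $\omega$ are homogeneous of degree one in $w$, and padding with zeros shows that they are nondecreasing in $w$. Serving the nodes separately gives $\omega\le\sum_kw_k/\theta_k$. Node $k$ requests $nw_k(1-\mu_k)$ bits and reads at most $n\lambda\mu_k$ bits, so
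\begin{equation}\label{eq:cut}
\omega(\cA,w)\ge\max_k\frac{w_k}{\theta_k},\qquad 0<C(\cA)\le\Theta(\cA).
\end{equation}

\section{An Example}\label{sec:example}

Split the library into four equal batches $1,2,3,4$. The network $\cD$ has six nodes, one for each unordered pair $ab$ of batches, and node $ab$ stores batches $a$ and $b$. This is the resolvable design of \cite{kr} with six nodes and $r=3$. It has the same storage as the $2\times2\times2$ design of \cite{wcj}, and both have $\Theta=6$. The schemes of \cite{kr} and \cite{wcj} give both the load $1/4$. We will see that their slot capacities are $4$ and $6$, respectively.

Index the slots of $\cD$ by the batches, and write $V_{ab,c}$ for the block that node $ab$ requests from batch $c$. Give every node the demand $w_0$, and cut $V_{ab,c}$ into halves $V^a_{ab,c}$ and $V^b_{ab,c}$. Slot $X_a$ consists of the three words
\begin{equation}
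V^a_{ab,c}\oplus V^a_{ac,b},\qquad \{b,c\}\subset[4]\setminus\{a\}.
\end{equation}
Node $ab$ stores batch $b$, so it obtains $V^a_{ab,c}$ from $X_a$. It obtains the other half from $X_b$. The cost is $3w_0/2$, and hence $C(\cD)\ge4$.

No slot code does better. Take any $w$ and any code of cost $\lambda$, and consider a triangle of nodes $\triangle=\{ab,ac,bc\}$. Fix the blocks requested by the other three nodes, and let the remaining blocks be independent and uniform. Each $k\in\triangle$ requests a block $v_k$ that the other two nodes of $\triangle$ know, and a block $u_k$ from the fourth batch that none of them knows. Both have $nw_k/4$ bits. With $v=(v_k)_{k\in\triangle}$, decodability gives $H(Y_k)\ge nw_k/4+H(Y_k\mid v)$. Each of $X_a,X_b,X_c$ is read by two nodes of $\triangle$, so Shearer's inequality gives
\begin{equation}
\sum_{k\in\triangle}H(Y_k\mid v)\ge2H(X_a,X_b,X_c\mid v)\ge2\sum_{k\in\triangle}\frac{nw_k}{4}.
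\end{equation}
The last step holds because these slots and $v$ determine every $u_k$. This step is of the same kind as the generalized cut-set bounds of \cite{slc}. Since $H(Y_k)\le n\lambda/2$, we obtain $\sum_{k\in\triangle}w_k\le2\lambda$. Every node lies in two of the four triangles, so $|w|\le4\lambda$. Therefore
\begin{equation}\label{eq:D}
C(\cD)=4 .
\end{equation}

Now take the product of $P\ge2$ copies of $\cD$, whose batches are the points of $[4]^P$. Divide the functions equally among the nodes of the first $P-1$ copies. For each $p<P$, run the slot code of copy $p$ on every line of $[4]^P$ in direction $p$. This attaches $P-1$ slots to each point, and a node of the last copy that stores the point broadcasts their XOR. A node of copy $p$ that stores the point also stores the lines through it in all other directions. It can therefore remove every slot except its own. The load is $1/(4(P-1))$.

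A Shuffle phase for the product need not be built from slot codes, so \eqref{eq:D} alone does not bound its load. Theorem~\ref{thm:law} supplies this step and gives $4P-4\le1/\Lopt\le4P+4$.

\section{General Achievable Scheme}\label{sec:scheme}

Consider $\cA_1\times\cdots\times\cA_P$ with $P\ge2$ and a demand vector $w$. For each $p$, fix a slot code for $(\cA_p,w^p)$ of rational cost $\lambda_p>0$. Put
\begin{equation}
\Lambda=\max\Big\{\max_p\lambda_p,\ \frac1{P-1}\sum_p\lambda_p\Big\}.
\end{equation}
Then $\sum_s(\Lambda-\lambda_s)\ge\Lambda$, so there are rational numbers $\tau_s\in[0,\Lambda-\lambda_s]$ with $\sum_s\tau_s=\Lambda$. For $p\ne s$, let
\begin{equation}
f_{p,s}=\frac{\tau_s}{\Lambda-\tau_p}.
\end{equation}
These numbers satisfy $\sum_{s\ne p}f_{p,s}=1$ and $f_{p,s}\lambda_p\le\tau_s$. Choose $n$ so that all lengths below are integers and all scales below are multiples of those of the slot codes.

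\begin{itemize}
\item {\bf Map Phase:} The nodes compute the blocks of their files. Each block requested in $\cK_p$ is cut into pieces indexed by $s\ne p$, where piece $s$ is a fraction $f_{p,s}$ of the block.

\item {\bf Shuffle Phase:} There is one round for each $s$ with $\tau_s>0$. Fix $p\ne s$ and the coordinates $(S_i)_{i\ne p}$. As $S_p$ and $k\in\cK_p\setminus S_p$ vary, the $s$-th pieces of the blocks $V_{k,\mathbf S}$ form an instance of $(\cA_p,w^p)$ at scale $nf_{p,s}\prod_{i\ne p}a^i_{S_i}$. Apply the slot code of $\cA_p$ to this instance and call its slots $X^p_{\mathbf S}$. Each has at most $nf_{p,s}\lambda_pa_{\mathbf S}$ bits and is padded to $n\tau_sa_{\mathbf S}$ bits. For every $\mathbf S$, one node of $S_s$ broadcasts
\begin{equation}\label{eq:xor}
\bigoplus_{p\ne s}X^p_{\mathbf S}.
\end{equation}

\item {\bf Reduce Phase:} In each round $s\neq p$, a node $k\in\cK_p$ extracts $X^p_{\mathbf S}$ for every $\mathbf S$ with $k\in S_p$ and applies the decoder of its slot code. It then reduces its functions.
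\end{itemize}

\section{Achievable Communication Load}

We first give the load of the scheme, and then a class of networks that meet the bound \eqref{eq:cut}.

\begin{theorem}\label{thm:ach}
Let $\cG=\cA_1\times\cdots\times\cA_P$ with $P\ge2$. For a demand vector $w$, put $\omega_p=\omega(\cA_p,w^p)$. Then
\begin{equation}
L^*(\cG,w)\le\max\Big\{\max_p\omega_p,\ \frac1{P-1}\sum_p\omega_p\Big\}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
The slot $X^p_{\mathbf S}$ depends only on files whose $i$-th coordinate is $S_i$ for all $i\ne p$. Every node of every $S_i$ with $i\ne p$ can therefore compute it. Hence the sender can form \eqref{eq:xor}, and a node of $S_p$ can cancel all terms other than $X^p_{\mathbf S}$. So each node obtains the slots that its decoder needs. Round $s$ uses $\sum_{\mathbf S}n\tau_sa_{\mathbf S}=n\tau_s$ bits, and the load is $\Lambda$. Finally, let each $\lambda_p$ decrease to $\omega_p$.
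\end{IEEEproof}

Fix a node $k$ and a family $\cU$ of subsets of $\cK\setminus\{k\}$ that is closed under taking supersets. For a random holder set $S$ with law $(a_S)$, put
\begin{align}
\pi_1(k,\cU)&=\Pr[\,S\setminus\{k\}\in\cU\mid k\in S\,],\\
\pi_0(k,\cU)&=\Pr[\,S\in\cU\mid k\notin S\,].
\end{align}
The network has \emph{weak negative regression} (WNR) if $\pi_1(k,\cU)\le\pi_0(k,\cU)$ for all $k$ and $\cU$. Informally, the files that a node lacks are at least as widely stored at the other nodes as the files that it has. The name is from Qiu and Singla \cite{qs}. In Poisson approximation such indicator variables are called negatively related \cite{bhj}.

\begin{theorem}\label{thm:wnr}
If $\cA$ has WNR, then $\omega(\cA,w)=\max_kw_k/\theta_k$ for every $w$, and $C(\cA)=\Theta(\cA)$. If, in addition, every file is stored at exactly $r\ge2$ nodes, then the assignment $w_k=\theta_k/\Theta(\cA)$ achieves the load $\frac{r}{(r-1)\Theta(\cA)}$ on $\cA$ alone.
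\end{theorem}

\begin{IEEEproof}
Fix $k$. By WNR and Strassen's theorem \cite{strassen}, a holder set $S$ conditioned to contain $k$ and a holder set $R$ conditioned to avoid $k$ can be coupled so that $S\setminus\{k\}\subseteq R$. The coupling solves a rational linear system, so it can be taken rational. Multiplying it by $\mu_k$ gives numbers $\phi_k(S,R)\ge0$ with
\begin{equation}
\sum_R\phi_k(S,R)=a_S,\qquad\sum_S\phi_k(S,R)=\theta_ka_R .
\end{equation}
Take the demand vector $\theta=(\theta_k)$. Cut $V_{k,R}$ into pieces labeled by $S$, of $n\phi_k(S,R)$ bits each. Concatenate the pieces of node $k$ with label $S$ into a word $Z_{k,S}$. This word has $na_S$ bits and is known to all of $S\setminus\{k\}$. Hence $X_S=\bigoplus_{k\in S}Z_{k,S}$ is a slot code of cost $1$. Homogeneity, monotonicity and \eqref{eq:cut} give the first claim.

For the second claim, cut $Z_{k,S}$ into $r-1$ equal parts labeled by the nodes of $S\setminus\{k\}$, as in \cite{wcj}. For each $S$, node $j\in S$ broadcasts the XOR over $k\in S\setminus\{j\}$ of the parts labeled $j$. This delivers every word with $nr/(r-1)$ bits in total. Dividing the demand vector by $\Theta(\cA)$ gives the stated load.
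\end{IEEEproof}

\section{Comparison to State-of-the-Art Product Designs}

A network that partitions the library has WNR, because $S\setminus\{k\}$ is empty whenever $k\in S$. WNR is preserved by products \cite[Proposition~2.7]{qs}. Theorem~\ref{thm:wnr} therefore recovers \eqref{eq:source}, and it gives $C=6$ for the $2\times2\times2$ design.

The load \eqref{eq:source} also holds well beyond products of partitions, since every negatively associated distribution has WNR \cite[Proposition~2.4]{qs}. One example is the placement of \cite{li}. For another, let the nodes be the edges of a connected graph without loops or bridges, and let the holder set be a uniform spanning tree. This distribution is negatively associated \cite{fm}.

In the opposite direction, suppose a network repeats one partition into $m$ equal parts $r$ times. The $r$ nodes that store a part read the same slot and know the same blocks, so their total demand is at most $\lambda/(m-1)$. Serving a single partition attains this bound. Hence $C=m/(m-1)=\Theta/r$, and the extra copies add nothing.

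The first construction of \cite{cartesian}, in its basic form, assigns each XOR of the base scheme to a packet that all its receivers store, using every packet equally often. This is a slot code in which each slot is a list of XORs. Section~\ref{sec:scheme} extends that construction and the one of \cite{wcj} to arbitrary slot codes and to unequal networks without a server. The next section shows that, for many networks from a fixed list, no other kind of Shuffle phase is asymptotically better.

\section{Optimality}

The lower bounds of this section use only that each node decodes from the broadcast bits and its own files. They hold for nonlinear and interactive Shuffle phases, and also if a helper that stores every file may transmit.

\begin{theorem}\label{thm:conv}
Let $\cG=\cA_1\times\cdots\times\cA_P$, with the networks numbered in any order. For a demand vector $w$, put $\omega_p=\omega(\cA_p,w^p)$ and $\nu_p=\nu(\cA_p)$. Then
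\begin{equation}\label{eq:conv}
L^*(\cG,w)\ge\sum_{p=1}^P\omega_p\,\nu_p\prod_{i<p}(1-\nu_i).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:conv}. For $P\geq 2$ copies of one network with the same demands, so that $\omega_p=\omega$ and $\nu_p=\nu$, Theorems~\ref{thm:ach} and~\ref{thm:conv} give
\begin{equation}\label{eq:copies}
\big(1-(1-\nu)^P\big)\,\omega\le L^*\le\frac{P}{P-1}\,\omega .
\end{equation}
The ratio of the two bounds tends to $1$ for every base placement and every nonzero base demand vector. Optimizing the function assignment gives the additive law, which is proved in Appendix~\ref{app:law}.

\begin{theorem}\label{thm:law}
Let $\cG=\cA_1\times\cdots\times\cA_P$ with $P\ge2$, and put $C_p=C(\cA_p)$ and $\nu_p=\nu(\cA_p)$. Then
\begin{equation}\label{eq:law}
-\min_pC_p\le\frac1{\Lopt(\cG)}-\sum_{p=1}^PC_p\le\max_p\frac{(1-\nu_p)C_p}{\nu_p}.
\end{equation}
In particular, $1/\Lopt(\cG)=\sum_pC_p+O(1)$ if the networks come from a fixed finite list.
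\end{theorem}

If the nodes within each network have equal storage, then \eqref{eq:cut} shows that the right side of \eqref{eq:law} is at most $\max_p|\cK_p|$.

Next we show that WNR is necessary in Theorem~\ref{thm:wnr}. Define
\begin{equation}
\delta(\cA)=\max_{k,\,\cU}\ \mu_k\big(\pi_1(k,\cU)-\pi_0(k,\cU)\big).
\end{equation}
This number is nonnegative, and it is zero exactly when $\cA$ has WNR. Let $D(\cA)$ be the largest number of holder sets that contain two given distinct nodes, or $1$ if that number is zero.

\begin{theorem}\label{thm:defect}
Every network satisfies
\begin{equation}
C(\cA)\le\Theta(\cA)-\frac{\delta(\cA)}{(1-\nu(\cA))\,D(\cA)} .
\end{equation}
Consequently, $C(\cA)=\Theta(\cA)$ if and only if $\cA$ has WNR.
\end{theorem}

The proof is in Appendix~\ref{app:defect}. One might hope to remove this loss by correlating the placements of different networks. The next theorem, proved in Appendix~\ref{app:all}, shows that this is impossible.

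\begin{theorem}\label{thm:all}
Fix a finite list of networks, with repetitions allowed, and let $\Theta_0$ be the sum of their values of $\Theta$. Take $h\ge2$ copies of each entry, and let $L_h$ be the infimum of $\Lopt$ over all combinations of these networks.
\begin{enumerate}
\item If every listed network has WNR, then
\begin{equation}
h\Theta_0-O(1)\le1/L_h\le h\Theta_0+O(\log h).
\end{equation}
\item Otherwise there is a constant $c>0$ such that $1/L_h\le(\Theta_0-c)h$ for all sufficiently large $h$.
\end{enumerate}
All constants depend only on the list.
\end{theorem}

Thus the load \eqref{eq:source} is asymptotically attainable from a fixed list of building blocks exactly when all of them have WNR. In that case the product is an asymptotically optimal way to combine them.

\begin{remark}
The earlier general bounds do not give these results. Take $P$ copies of a network and give every node the same share $w_0$. If each node stores a fraction $\mu$ and each file has $r$ copies in total, the counting bound \cite{li,yu,umbrella} is $(1-\mu)/r$.

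The permutation bound \cite[Theorem~3]{wcj} lists all the nodes in some order. For each node it adds $w_0$ times the fraction of the files stored neither there nor at an earlier node. Within one copy, let $u_i$ be the fraction missed by its first $i$ nodes, with $u_0=1$. Suppose that $\sum_{i\le j}u_i\le\kappa(1-u_j)$ for every order and every $j$, where the sum starts at $i=1$. In the product, the $i$-th node of this copy contributes $w_0u_i\rho_i$. Here $\rho_i$ is the fraction missed by the earlier nodes of the other copies, and it is nonincreasing in $i$. Summation by parts gives
\begin{equation}
\sum_{i\ge1} u_i\rho_i\le\kappa\sum_{i\ge1}(u_{i-1}-u_i)\rho_i .
\end{equation}
Over all copies, the sums on the right telescope to $1$. So the permutation bound is at most $\kappa w_0$.

For $\cD$, the numbers of missed batches are $2$, then at most $1,1,0,0,0$, out of $4$. So $\kappa=4/3$ is valid. As a second example, take the Fano plane, with its points as nodes and its lines as equally likely holder sets. The numbers of missed lines are $4,2$, then at most $1,1,0,0,0$, out of $7$, and again $\kappa=4/3$ is valid. Let $\cU$ be generated by the lines through $k$, with $k$ removed. Then $\pi_1=1$ and $\pi_0=0$, so $\delta=3/7$. Since $D=1$ and $\Theta=21/4$, Theorem~\ref{thm:defect} gives $C\le9/2$. Table~\ref{tab} compares the resulting bounds. For $\cD$ the new value is the exact limit.
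\end{remark}

\begin{table}[t]
\centering
\caption{Lower bounds on $\lim_{P\to\infty}PL^*$ with equal shares}
\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
Base network & Counting & Permutation & This paper\\
\hline
$\cD$ & $1/6$ & at most $2/9$ & $1/4$ (tight)\\
Fano plane & $4/21$ & at most $4/21$ & $2/9$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

We have shown that the additive form of the load in \cite{wcj} holds for products of arbitrary networks from a fixed list. Each network contributes its slot capacity to the reciprocal of the optimal load, up to a bounded total error. The contribution equals $\sum_k\mu_k/(1-\mu_k)$ exactly for placements with weak negative regression. Two questions remain open. The error term of Theorem~\ref{thm:law} can grow with the size of the individual networks, and we do not know whether it must. Also, for networks without weak negative regression, Theorem~\ref{thm:all} shows that some loss is unavoidable but does not identify the best combination.

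\appendices

\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}

Fix a network, a demand vector and a scale. A set $F$ of values of the blocks is \emph{decodable} if, for every node $k$, any two elements of $F$ that agree on the blocks known to $k$ also agree on the blocks requested by $k$. These are the independent sets of the confusion graph \cite{alon}. The \emph{density} of $F$ is the fraction of all values that lie in $F$. A \emph{section} of $F$ is obtained by fixing some of the blocks. Its density is measured among the values of the remaining, free blocks.

Let $\beta(\cA,w)$ be the infimum of all $\ell$ such that, at some scale $n$, there is a decodable set of density $2^{-n\ell}$. In a Shuffle phase of load $L$, the values that produce a given broadcast string form a decodable set. There are at most $2^{nL}$ strings, so one of these sets has density at least $2^{-nL}$. Hence
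\begin{equation}\label{eq:beta}
L^*(\cA,w)\ge\beta(\cA,w).
\end{equation}

Now let $\cG$ be any combination of a network $\cA$ with zero or more other networks. Let $\cK$, $\cS$, $(a_S)$ and $\nu$ refer to $\cA$. Write a value of the blocks of $\cG$ as $(v,z)$, where $v$ consists of the blocks requested in $\cK$ and $z=(z_S)_{S\in\cS}$. The part $z_S$ consists of the blocks $V_{j,R}$ with $j\notin\cK$ and $R\cap\cK=S$.

By concatenating blocks with the same requester and the same $R\cap\cK$, we regard $v$ as a value of the blocks of $(\cA,w|_\cK)$ at the same scale. A node $k\in\cK$ knows exactly its usual part of $v$ and the parts $z_S$ with $S\ni k$.

\begin{lemma}\label{lem:convert}
Let $F$ be decodable for $(\cG,w)$ at scale $n$, with density $2^{-n\ell}$. Let $e\ge0$. Suppose that for every $\cB\subseteq\cS$, every section of $F$ whose free part is $(z_S)_{S\in\cB}$ has density at most $2^{-ne\,a(\cB)}$. Then $\ell\ge e$ and
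\begin{equation}
\omega(\cA,w|_\cK)\le e+\frac{\ell-e}{\nu}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
The encoder will choose artificial values $z$ for the blocks of the other networks, and slot $S$ will describe $z_S$.

Let $p(v)$ be the density of the section of $F$ at $v$. Its average over $v$ is $2^{-n\ell}$, and the case $\cB=\cS$ gives $p(v)\le2^{-ne}$. So $\ell\ge e$. A Cartesian power of $F$ is decodable at the corresponding multiple of the scale, and its sections are products of sections of $F$. It satisfies the hypothesis with the same $\ell$ and $e$, so we may take $n$ arbitrarily large. Put $t=|\cS|$.

\emph{Step 1: Lists.} For each $S$, draw $M_S=\lfloor2^{nea_S}\rfloor$ values $z_S(1),\ldots,z_S(M_S)$, all independently and uniformly. The number of index tuples $\mathbf i=(i_S)_{S\in\cS}$ is $M=\prod_SM_S\ge2^{ne-t}$. Let $N_v$ count the tuples with $(v,z(\mathbf i))\in F$. Then $\EE N_v=Mp(v)$.

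At most $M2^{ne\,a(\cB)}$ ordered pairs $(\mathbf i,\mathbf i')$ differ in exactly the coordinates of $\cB$. For such a pair, condition on $z(\mathbf i)$. The parts of $z(\mathbf i')$ outside $\cB$ are then fixed, and those in $\cB$ are uniform. By the hypothesis, both tuples are counted with probability at most $p(v)2^{-ne\,a(\cB)}$. Summing over $\cB$ gives $\EE N_v^2\le2^tMp(v)$. By the Cauchy--Schwarz inequality, whenever $p(v)>0$,
\begin{equation}
\Pr[N_v>0]\ge\frac{(\EE N_v)^2}{\EE N_v^2}\ge2^{ne-2t}p(v).
\end{equation}
Averaging over $v$, we can fix lists for which the set $G=\{v:N_v>0\}$ has density $\gamma\ge2^{-n(\ell-e)-2t}$.

\emph{Step 2: Translates.} Let $v$ have $b=O(n)$ bits, and put $J=\lceil(b+1)/\gamma\rceil$. Draw $b$-bit strings $d_1,\ldots,d_J$ independently and uniformly. A fixed $v$ has $v\oplus d_j\notin G$ for all $j$ with probability $(1-\gamma)^J<2^{-b}$. So we can fix the strings so that every $v$ has an index $j$ with $v\oplus d_j\in G$. Note that $\log J\le n(\ell-e)+O(\log n)$.

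\emph{Step 3: The code.} Given $v$, the encoder finds $j$ and $\mathbf i$ with
\begin{equation}\label{eq:member}
(v\oplus d_j,\ z(\mathbf i))\in F.
\end{equation}
It writes $i_S$ in slot $S$, using at most $nea_S+1$ bits. Let $N_0$ be a common denominator of the $a_S$. The encoder also encodes $j$ with a Reed--Solomon code of length $N_0$ and dimension $\nu N_0$, whose symbols have $(\log J)/(\nu N_0)+O(1)$ bits. It distributes the $N_0$ symbols so that slot $S$ receives $N_0a_S$ of them. Slot $S$ then has at most
\begin{equation}
na_S\Big(e+\frac{\ell-e}{\nu}\Big)+O(\log n)
\end{equation}
bits.

Node $k\in\cK$ reads $N_0\mu_k\ge\nu N_0$ symbols and recovers $j$. It therefore knows its usual part of $v\oplus d_j$. It also reads $i_S$, and so knows $z_S(i_S)$, for every $S\ni k$. These are all the blocks of the element \eqref{eq:member} that node $k$ knows in $\cG$. Since $F$ is decodable, they determine the part of $v\oplus d_j$ that node $k$ requests. Removing $d_j$ gives its requested part of $v$. Letting $n\to\infty$ proves the lemma.
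\end{IEEEproof}

Apply the lemma to $\cG=\cA\times\cA'$, with demand vector $w'$ on $\cA'$. Fix a nonempty $\cB$ and a section whose free part is $(z_S)_{S\in\cB}$. For each node $j$ and holder set $S'\not\ni j$ of $\cA'$, concatenate the blocks $V_{j,(S,S')}$ over $S\in\cB$. The result has $na(\cB)w'_ja'_{S'}$ bits and is known in $\cA'$ exactly to the nodes of $S'$. The section is therefore a decodable set for $(\cA',w')$ at scale $na(\cB)$. So the hypothesis holds with $e=\beta(\cA',w')$. It is trivial for $\cB=\emptyset$. Taking the infimum over $F$ gives
\begin{equation}\label{eq:rec}
\beta(\cA\times\cA',w)\ge\nu\,\omega(\cA,w|_\cK)+(1-\nu)\,\beta(\cA',w').
\end{equation}
With no other network and $e=0$, the lemma gives $\beta(\cA_P,w^P)\ge\nu_P\omega_P$. Now use \eqref{eq:rec} with $\cA=\cA_p$ and $\cA'=\cA_{p+1}\times\cdots\times\cA_P$ for $p=P-1,\ldots,1$. Together with \eqref{eq:beta}, this proves \eqref{eq:conv}.

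\section{Proof of Theorem \ref{thm:law}}\label{app:law}

Give zero demand to a network with the smallest $C_p$. For each other network, choose $w^p$ with $\omega_p\le1$ and $|w^p|$ arbitrarily close to $C_p$. Theorem~\ref{thm:ach} gives $L^*\le1$. Dividing $w$ by $|w|$ proves the left inequality of \eqref{eq:law}.

For the right inequality, take any function assignment. Number the networks so that $\omega_1\ge\cdots\ge\omega_P$, and put $\omega_{P+1}=0$. Define
\begin{equation}
q_j=1-\prod_{i\le j}(1-\nu_i),\qquad \Gamma_j=\sum_{i\le j}C_i .
\end{equation}
Theorem~\ref{thm:conv}, the bound $|w^p|\le C_p\omega_p$ and summation by parts give
\begin{align}
L^*&\ge\sum_j(\omega_j-\omega_{j+1})\,q_j,\\
1=|w|&\le\sum_j(\omega_j-\omega_{j+1})\,\Gamma_j .
\end{align}
Hence $1/L^*\le\max_j\Gamma_j/q_j$. Since
\begin{equation}
\frac{q_j}{1-q_j}=\prod_{i\le j}\Big(1+\frac{\nu_i}{1-\nu_i}\Big)-1\ge\sum_{i\le j}\frac{\nu_i}{1-\nu_i},
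\end{equation}
we obtain
\begin{align}
\frac{\Gamma_j}{q_j}&\le\Gamma_j+\frac{\sum_{i\le j}C_i}{\sum_{i\le j}\nu_i/(1-\nu_i)}\nonumber\\
&\le\Gamma_P+\max_p\frac{(1-\nu_p)C_p}{\nu_p}.
\end{align}
This proves Theorem~\ref{thm:law}.

\section{Proof of Theorem \ref{thm:defect}}\label{app:defect}

Take a slot code of positive rational cost, and rescale $w$ and $n$ so that its cost is $1$. It suffices to prove the stated bound for $|w|$. Let the blocks be independent and uniform.

Let $U_j$ be the set of blocks that node $j$ knows or requests. Conditioning on the blocks that it knows and using decodability gives
\begin{equation}
n\mu_j\ge H(Y_j)\ge nw_j(1-\mu_j)+H(Y_j\mid U_j).
\end{equation}
So the slack $s_j=\mu_j-w_j(1-\mu_j)$ satisfies
\begin{equation}\label{eq:slack}
0\le H(Y_j\mid U_j)\le ns_j,
\end{equation}
and
\begin{equation}\label{eq:gap}
\Theta-|w|=\sum_j\frac{s_j}{1-\mu_j}\ge\frac1{1-\nu}\sum_js_j .
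\end{equation}

For a function $X$ of the blocks and a set $E$ of blocks, let $g_X(E)$ be the entropy of $X$ given all blocks outside $E$. This is nondecreasing in $E$. It is also subadditive. Indeed, let $E$ and $E'$ be disjoint, and let $O$ be the other blocks. By independence,
\begin{align}
g_X(E\cup E')&=I(X;E\mid O)+g_X(E')\nonumber\\
&\le I(X;E\mid E',O)+g_X(E')\nonumber\\
&=g_X(E)+g_X(E').
\end{align}

Fix $k$ and $\cU$ that attain $\delta$. Let $E$ consist of the blocks $V_{k,R}$ with $R\notin\cU$. Their total length is $n(\mu_k-s_k)(1-\pi_0)$. Node $k$ recovers them from $Y_k$ and blocks outside $E$, so
\begin{equation}\label{eq:E}
n(\mu_k-s_k)(1-\pi_0)\le g_{Y_k}(E)\le\sum_{S\ni k}g_{X_S}(E).
\end{equation}
The slots with $S\ni k$ and $S\setminus\{k\}\notin\cU$ have total length at most $n\mu_k(1-\pi_1)$.

Now let $S\ni k$ satisfy $S\setminus\{k\}\in\cU$, and let $V_{k,R}\in E$. Since $\cU$ is closed under supersets, some $j\in S\setminus\{k\}$ is not in $R$. This node neither knows nor requests $V_{k,R}$. Thus $E$ is covered by the complements of the sets $U_j$ with $j\in S\setminus\{k\}$. Each such node reads $X_S$, so subadditivity and \eqref{eq:slack} give
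\begin{equation}
g_{X_S}(E)\le\sum_{j\in S\setminus\{k\}}H(X_S\mid U_j)\le n\sum_{j\in S\setminus\{k\}}s_j .
\end{equation}
Each $j\ne k$ occurs for at most $D$ sets $S$. Substituting in \eqref{eq:E} gives
\begin{equation}
\delta=\mu_k(\pi_1-\pi_0)\le s_k+D\sum_{j\ne k}s_j\le D\sum_js_j .
\end{equation}
With \eqref{eq:gap}, this proves the bound. The last statement of Theorem~\ref{thm:defect} follows from the bound and Theorem~\ref{thm:wnr}.

\section{Proof of Theorem \ref{thm:all}}\label{app:all}

We need a counting form of the permutation bound \cite{wtp,wcj}, averaged over the permutations, that also applies to sections.

\begin{lemma}\label{lem:perm}
Let $F$ be decodable at scale $n$ for a network with distribution $(a_R)$. Let $I$ be a set of $m$ nodes whose demands are at least $\xi$, and let $\cT$ be a family of holder sets. Consider a section of $F$ in which all blocks $V_{k,R}$ with $k\in I$ and $R\in\cT$ are free. Its density is at most $2^{-n\sigma}$, where
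\begin{equation}
\sigma=\xi\sum_{R\in\cT}a_R\,\frac{m-|R\cap I|}{|R\cap I|+1}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Order $I$. Let $E$ consist of the blocks $V_{k,R}$ with $R\in\cT$ and $k\in I\setminus R$ such that $k$ precedes every node of $R\cap I$. If a node of $I$ knows a block of $E$, that block is requested by an earlier node. By induction along the order, two elements of $F$ that agree outside $E$ are therefore equal. Since the blocks of $E$ are free, the section has density at most $2^{-b}$, where $b$ is their total length. In a uniformly random order, $k$ precedes all of $R\cap I$ with probability $1/(|R\cap I|+1)$. So some order has $b\ge n\sigma$.
\end{IEEEproof}

Take any combination, function assignment and Shuffle phase, with load $L$. Replace $w$ by $x=w/L$ and rescale $n$ so that the block lengths are unchanged. Then $|x|=1/L$, and there is a decodable set $F$ for the demand vector $x$ with density at least $2^{-n}$. Below, $R$ is a random holder set of the combination.

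\emph{Part 1.} Fix a node of one entry of the list, with storage $\mu$ and $\theta=\mu/(1-\mu)$. Let $x_{(1)}\ge\cdots\ge x_{(h)}$ be the demands of its $h$ copies. Apply Lemma~\ref{lem:perm} to $F$ itself, with all holder sets and with $I$ equal to the $m$ copies of largest demand. Since $\EE|R\cap I|=m\mu$, Jensen's inequality gives
\begin{equation}
1\ge x_{(m)}\frac{m(1-\mu)}{m\mu+1},\quad\text{so}\quad x_{(m)}\le\theta+\frac1{m(1-\mu)} .
\end{equation}
Summing over $m$ and over the nodes of the list gives
\begin{equation}\label{eq:excess}
\sum_k(x_k-\theta_k)_+=O(\log h).
\end{equation}
Hence $1/L_h\le h\Theta_0+O(\log h)$ for every list. If all listed networks have WNR, Theorems~\ref{thm:wnr} and~\ref{thm:law} show that the product gives $1/L_h\ge h\Theta_0-O(1)$.

\emph{Part 2.} Suppose that no such $c$ exists. Then, along a sequence $h\to\infty$, there are designs with $|x|\ge h\Theta_0-o(h)$. We show that every listed network $\cA$ has WNR.

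By \eqref{eq:excess}, $\sum_k(\theta_k-x_k)_+=o(h)$. We can therefore choose $\eta=\eta(h)\to0$ so that only $o(h)$ nodes have $x_k<(1-\eta)\theta_k$. Let $m+1$ be the number of copies of the entry $\cA$ that contain no such node. Then $m\to\infty$. Let $\cK$ be the node set of one of these copies. Fix a node of $\cA$, with parameters $\mu$ and $\theta$, and let $I$ consist of that node in each of the other $m$ copies. Put
\begin{equation}
W=\frac{|R\cap I|+1}{m+1},\qquad \psi=(1-\eta)\,\theta\Big(\frac1W-1\Big).
\end{equation}
Note that $1/W-1=(m-|R\cap I|)/(|R\cap I|+1)$. Lemma~\ref{lem:perm} applied to $F$ gives $\EE\psi\le1$, and so
\begin{equation}
\EE[1/W]\le1+\frac1{(1-\eta)\theta}=\frac1\mu+o(1).
\end{equation}
The mean $y=\EE W$ tends to $\mu$. Since $0<W\le1$,
\begin{equation}
\operatorname{Var}W\le\EE\frac{(W-y)^2}{W}=y^2\,\EE[1/W]-y=o(1).
\end{equation}
Thus $\psi\to1$ in probability. As $\psi\ge0$, it follows that $\EE(1-\psi)_+\to0$.

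Let $(a_S)_{S\in\cS}$ be the distribution of $\cA$, and put $\epsilon=\EE(1-\psi)_+/\min_{S\in\cS}a_S$. Then $\epsilon\to0$, and every $\cB\subseteq\cS$ satisfies
\begin{equation}
\EE\big[\psi\,\mathbf 1\{R\cap\cK\in\cB\}\big]\ge(1-\epsilon)\,a(\cB).
\end{equation}
The set $I$ is disjoint from $\cK$. So Lemma~\ref{lem:perm}, with $\cT=\{R:R\cap\cK\in\cB\}$ and $\xi=(1-\eta)\theta$, applies to every section whose free part is $(z_S)_{S\in\cB}$. For large $h$, the hypothesis of Lemma~\ref{lem:convert} therefore holds with $e=1-\epsilon$ and $\ell\le1$. That lemma gives $\omega(\cA,x|_\cK)\le1+\epsilon/\nu(\cA)$. Hence
\begin{equation}
C(\cA)\ge\frac{(1-\eta)\,\Theta(\cA)}{1+\epsilon/\nu(\cA)} .
\end{equation}
Letting $h\to\infty$ gives $C(\cA)=\Theta(\cA)$, and $\cA$ has WNR by Theorem~\ref{thm:defect}. This proves Theorem~\ref{thm:all}.

\begin{thebibliography}{99}

\bibitem{li}
S.~Li, M.~A. Maddah-Ali, Q.~Yu, and A.~S. Avestimehr, ``A fundamental tradeoff between computation and communication in distributed computing,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~1, pp. 109--128, 2018.

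\bibitem{wcj}
N.~Woolsey, R.-R. Chen, and M.~Ji, ``Coded distributed computing with heterogeneous function assignments,'' arXiv:1902.10738, 2019.

\bibitem{wcj2}
N.~Woolsey, R.-R. Chen, and M.~Ji, ``A new combinatorial coded design for heterogeneous distributed computing,'' arXiv:2007.11116, 2020.

\bibitem{flcd}
N.~Woolsey, X.~Wang, R.-R. Chen, and M.~Ji, ``FLCD: A flexible low complexity design of coded distributed computing,'' arXiv:2008.05631, 2020.

\bibitem{xutao}
F.~Xu and M.~Tao, ``Heterogeneous coded distributed computing: Joint design of file allocation and function assignment,'' arXiv:1908.06715, 2019.

\bibitem{wangwu}
Y.~Wang and Y.~Wu, ``Coded distributed computing with pre-set assignments of data and output functions,'' arXiv:2201.06300, 2022.

\bibitem{yu}
Q.~Yu, S.~Li, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``How to optimally allocate resources for coded distributed computing?'' in \emph{Proc. IEEE ICC}, 2017.

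\bibitem{umbrella}
P.~Krishnan, L.~Natarajan, and V.~Lalitha, ``An umbrella converse for data exchange: Applied to caching, computing, and shuffling,'' arXiv:2010.10459, 2020.

\bibitem{cartesian}
J.~Wang, M.~Cheng, K.~Wan, and G.~Caire, ``Novel frameworks for coded caching via Cartesian product with reduced subpacketization,'' arXiv:2108.08486, 2021.

\bibitem{marton}
K.~Marton, ``A coding theorem for the discrete memoryless broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~3, pp. 306--311, 1979.

\bibitem{alon}
N.~Alon, A.~Hassidim, E.~Lubetzky, U.~Stav, and A.~Weinstein, ``Broadcasting with side information,'' arXiv:0806.3246, 2008.

\bibitem{ak}
F.~Arbabjolfaei and Y.-H. Kim, ``Generalized lexicographic products and the index coding capacity,'' arXiv:1608.03689, 2016.

\bibitem{kr}
K.~Konstantinidis and A.~Ramamoorthy, ``Leveraging coding techniques for speeding up distributed computing,'' arXiv:1802.03049, 2018.

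\bibitem{slc}
A.~Salimi, T.~Liu, and S.~Cui, ``Generalized cut-set bounds for broadcast networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~6, 2015.

\bibitem{qs}
F.~V. Qiu and S.~Singla, ``Submodular dominance and applications,'' arXiv:2207.04957, 2022.

\bibitem{bhj}
A.~D. Barbour, L.~Holst, and S.~Janson, \emph{Poisson Approximation}. Oxford University Press, 1992.

\bibitem{strassen}
V.~Strassen, ``The existence of probability measures with given marginals,'' \emph{Ann. Math. Statist.}, vol.~36, no.~2, pp. 423--439, 1965.

\bibitem{fm}
T.~Feder and M.~Mihail, ``Balanced matroids,'' in \emph{Proc. ACM STOC}, 1992, pp. 26--38.

\bibitem{wtp}
K.~Wan, D.~Tuninetti, and P.~Piantanida, ``On the optimality of uncoded cache placement,'' in \emph{Proc. IEEE ITW}, 2016, pp. 161--165.

\end{thebibliography}

\end{document}
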